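\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[title]{appendix}
\numberwithin{equation}{subsection}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\ind}{\operatorname{ind}}
\allowdisplaybreaks

\title{An Index Criterion for Equilibria of Asymptotically Homogeneous\\ Extended Mean Field Games with Quadratic Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
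We study the existence of equilibria for extended mean field games in which the mean field terms grow as fast as in linear-quadratic models. The drift is affine in the agent's state and control, the cost is quadratic in the control, and the state costs are convex up to subquadratic terms. Agents interact through the law of the state and the mean of the control, and the interaction has a positively homogeneous principal part at infinity. No monotonicity or smallness is assumed. We prove that all games with a given principal part have an equilibrium if and only if that principal part is non-resonant and an integer, its index, is nonzero. For a linear principal part with constant coefficients, this gives existence on all horizons outside a discrete set.

We then consider games coupled only through the two means, with a non-resonant principal part. If the state dimension is not two, every smooth game of this kind can be modified on a compact set so that its number of equilibria is the absolute value of the index. In dimension two this is false. There a smooth principal part determines a link in the three-sphere, whose linking number is the index up to sign, and any nonzero Milnor invariant of the link forces an equilibrium. The Whitehead link gives a principal part of index zero all of whose mean-coupled games are solvable.
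\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs for short) were introduced in \cite{LL,HMC} to describe Nash equilibria in large populations. In an \emph{extended} MFG (EMFG for short), each agent is affected by the controls of the population as well as by its states; see \cite{GV,CL}. The first question about such a model is whether it has an equilibrium.

Two kinds of answer are available on a long horizon. The first limits the growth of the interaction, so that the best response preserves a compact set. This is the approach of \cite{CL,Djete}. In \cite{Lacker} the control cost must grow strictly faster than the mean field terms, and a linear-quadratic example shows that equal growth can destroy existence. The work \cite{CD} admits quadratic costs under a weak mean-reverting condition, with a bounded mean field term in the drift. The recent weak formulation of \cite{HS} admits unbounded controls, under growth conditions that do not cover costs jointly quadratic in the state and its mean. The second kind of answer uses monotonicity or small sensitivities and also gives uniqueness; see \cite{BSYY,BM,JM}. Scalar models with a common noise and nonlinear functions of the means are solved in \cite{LMWZ,HL}.

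Our starting point is the paper of Bensoussan, Li and Yam \cite{BLY}. They observe that the usual boundedness assumptions exclude even linear-quadratic EMFGs. They reduce those games to a forward-backward ordinary differential equation, give sufficient conditions for its unique solvability, and exhibit a two-dimensional game with no equilibrium at one horizon. For a linear system a determinant detects such a failure. The question we address is what decides existence when the interaction has the same growth but is nonlinear, non-monotone and large.

We answer it for the class of games in Section \ref{sec:form}. Each game has a \emph{principal part}, which records the drift and marginal costs of an agent at the centre of a concentrated population far from the origin. The principal part defines a homogeneous shooting map $\Psi:\R^n\to\R^n$, where $n$ is the state dimension. It is \emph{non-resonant} if $\Psi$ vanishes only at $0$, and its \emph{index} is then the Brouwer degree of $\Psi$. Theorem \ref{thm:main} states that every game with a given principal part is solvable if and only if the principal part is non-resonant and its index is nonzero. The games may have non-convex costs, degenerate noise and coefficients depending on the whole state law. The index may be negative. Sufficiency rests on a concentration estimate for all best responses. For necessity, we build a game in which the covariance of the population records the initial adjoint variable.

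It is natural to ask whether the criterion remains necessary for games that, like those of \cite{BLY}, see only the mean state and the mean control. For non-resonant principal parts the answer depends on the dimension. In an extended game the mean control reveals the mean adjoint variable, so the interaction can produce any compactly supported isotopy of the phase space $\R^{2n}$. Equilibria are the intersections of two $n$-dimensional submanifolds of that space. For $n\ne2$, intersections of opposite signs can be cancelled, and the index is the only obstruction (Theorem \ref{thm:whitney}). For $n=2$ the phase space has dimension four and cancellation fails. A smooth principal part then defines a link in $\Sp^3$, and its Milnor invariants force equilibria that the index does not detect (Theorem \ref{thm:link}). For centred initial states and compactly supported changes, non-existence is equivalent to a slicing property of the link (Theorem \ref{thm:slice}).

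The topological tools are classical. The degree at infinity is a standard device for asymptotically linear equations \cite{Kras}, and its vanishing for jumping nonlinearities goes back to \cite{Fucik,Dancer}. Cancellation of intersections is Whitney's trick \cite{Whitney,Mil65}. The use of Stallings' theorem \cite{Stallings} to obstruct disjoint discs comes from link concordance \cite{Casson}, and an analogous exception for surfaces is known in Nielsen fixed point theory \cite{Jiang}. Best responses are treated in the weak formulation, as in \cite{Lacker}. To our knowledge, the exact criterion for games and its planar exception are new. We do not treat common noise or dependence on the law of the controls beyond its mean.

Section \ref{sec:form} formulates the game and defines the index. Section \ref{sec:exist} proves the criterion, computes the index in several cases and gives a counterexample. Section \ref{sec:means} treats games coupled through the means. The appendices recall the topological results and prove the auxiliary lemmas.

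\section{Problem Formulation}\label{sec:form}

\subsection{Extended Mean Field Game}

Let $\mathcal P_2$ be the space of probability measures on $\R^n$ with a finite second moment, with the Wasserstein distance $W_2$. For $\mu\in\mathcal P_2$ write
\[
\bar\mu=\int x\,\mu(dx),\qquad \|\mu\|^2=\int|x|^2\mu(dx),\qquad s(\mu)^2=\|\mu\|^2-|\bar\mu|^2 .
\]
Fix $T>0$ and an initial law with a finite moment of some order $q>2$. An \emph{admissible control} consists of a filtered probability space, an $n$-dimensional Brownian motion $W$, an $\mathcal F_0$-measurable $x_0$ with the given law, and a progressively measurable $\R^m$-valued process $v$ with $\E\int_0^T|v_t|^2dt<\infty$.

An \emph{environment} is a pair $(\mu,\upsilon)\in C([0,T];\mathcal P_2)\times L^2(0,T;\R^m)$. In this environment the state and the objective functional of the representative agent are
\begin{align}
dx_t&=\big(A_tx_t+B_tv_t+b(t,\mu_t,\upsilon_t)\big)dt+\sigma(t,\mu_t,\upsilon_t)\,dW_t,\label{state}\\
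J(v)&=\E\Big[\int_0^T\Big(\tfrac12v_t^\top P_tv_t+v_t^\top(S_t\bar\mu_t+R_t\upsilon_t)+F(t,x_t,\mu_t,\upsilon_t)\Big)dt+G(x_T,\mu_T)\Big].\label{cost}
\end{align}
Terms independent of $(x,v)$ do not affect the agent, and we discard them by taking $F=G=0$ at $x=0$.

\begin{problem}\label{prob}
Find an \emph{equilibrium}: an environment and an admissible control minimizing \eqref{cost}, such that $\mu_t$ is the law of $x_t$ for all $t$ and $\upsilon_t=\E[v_t]$ for almost all $t$.
\end{problem}

Gradients are always taken in $x$. A \emph{game} is a set of data satisfying the following assumptions, with a constant $K$ and, for every $\varepsilon>0$, a constant $C_\varepsilon$.
\begin{enumerate}
\item[(A1)] The matrices $A,B,P,S,R$ are continuous in $t$. For every $t$, $P_t$ is symmetric positive definite, $P_t+R_t$ is invertible, and $B_t$ has rank $n$.
\item[(A2)] We have $F=F_1+F_2$ and $G=G_1+G_2$. These four functions, their gradients, $b$ and $\sigma$ are jointly continuous. The functions $F_1,G_1$ are convex in $x$, and their gradients are $K$-Lipschitz in $x$.
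\item[(A3)] The volatility and the non-convex terms are of lower order:
\[
|\sigma(t,\mu,\upsilon)|+|\nabla F_2(t,x,\mu,\upsilon)|+|\nabla G_2(x,\mu)|\le\varepsilon(|x|+\|\mu\|+|\upsilon|)+C_\varepsilon .
\]
\item[(A4)] There are continuous $\R^n$-valued functions $b^\infty(t,\xi,\upsilon)$, $f^\infty(t,\xi,\upsilon)$ and $g^\infty(\xi)$, positively homogeneous of degree one and Lipschitz in $(\xi,\upsilon)$ uniformly in $t$, such that
\begin{multline*}
|b(t,\mu,\upsilon)-b^\infty(t,\bar\mu,\upsilon)|+|\nabla F_1(t,\bar\mu,\mu,\upsilon)-f^\infty(t,\bar\mu,\upsilon)|+|\nabla G_1(\bar\mu,\mu)-g^\infty(\bar\mu)|\\
\le Ks(\mu)+\varepsilon(|\bar\mu|+|\upsilon|)+C_\varepsilon .
\end{multline*}
\end{enumerate}
The matrices in (A1) and the functions $b^\infty,f^\infty,g^\infty$ form the \emph{principal part} of the game. None of the constants is required to be small.

\begin{lemma}\label{lem:smp}
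In any environment, every optimal control satisfies
\begin{equation}\label{smp}
\begin{gathered}
P_tv_t+S_t\bar\mu_t+R_t\upsilon_t+B_t^\top p_t=0,\\
p_t=\E\Big[\nabla G(x_T,\mu_T)+\int_t^T\big(A_s^\top p_s+\nabla F(s,x_s,\mu_s,\upsilon_s)\big)ds\,\Big|\,\mathcal F_t\Big].
\end{gathered}
\end{equation}
\end{lemma}
The proofs for this section are in Appendix \ref{app:form}.

\subsection{The Index of the Principal Part}

In equilibrium put $\xi_t=\E[x_t]$ and $\eta_t=\E[p_t]$. By \eqref{smp}, $\upsilon_t=\Upsilon_t(\xi_t,\eta_t)$, where
\[
\Upsilon_t(\xi,\eta):=-(P_t+R_t)^{-1}(S_t\xi+B_t^\top\eta).
\]
Since $B_t$ has rank $n$, the mean adjoint can be recovered from the two observed means. Namely,
\begin{equation}\label{Lambda}
\Lambda_t(\xi,\upsilon):=\big(\xi,\,-(B_tB_t^\top)^{-1}B_t(S_t\xi+(P_t+R_t)\upsilon)\big)
\quad\text{satisfies}\quad \Lambda_t(\xi,\Upsilon_t(\xi,\eta))=(\xi,\eta).
\end{equation}
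For $\zeta=(\xi,\eta)\in\R^{2n}$ define the vector field
\begin{equation}\label{field}
\X(t,\zeta):=\big(A_t\xi+B_t\Upsilon_t(\zeta)+b^\infty(t,\xi,\Upsilon_t(\zeta)),\ -A_t^\top\eta-f^\infty(t,\xi,\Upsilon_t(\zeta))\big).
\end{equation}
Its flow $\Phi_t$ from time $0$ consists of positively homogeneous bi-Lipschitz maps. Set
\[
\Theta(\xi,\eta):=\eta-g^\infty(\xi),\qquad \Psi(z):=\Theta(\Phi_T(0,z)),\quad z\in\R^n .
\]

\begin{definition}
The principal part is \emph{non-resonant} if $\Psi(z)\ne0$ for all $z\ne0$. Its \emph{index}, denoted $\ind$, is then the Brouwer degree of $\Psi$ at $0$ on any ball centred at the origin.
\end{definition}

\subsection{Mean-Coupled Games}

A game is \emph{mean-coupled} if $b=b(t,\bar\mu,\upsilon)$, $\sigma=\sigma(t)$, $F_2=G_2=0$, and
\begin{equation}\label{mc}
\nabla F=Q_t(x-\bar\mu)+f(t,\bar\mu,\upsilon),\qquad \nabla G=Q^f(x-\bar\mu)+g(\bar\mu),
\end{equation}
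where $Q_t$ is continuous and $Q_t,Q^f$ are symmetric non-negative definite. Thus $b,f,g$ are arbitrary continuous functions that differ from $b^\infty,f^\infty,g^\infty$ by sublinear terms. Let $\widetilde\X$ be the field \eqref{field} with $b,f$ in place of $b^\infty,f^\infty$.

\begin{lemma}\label{lem:bvp}
The equilibria of a mean-coupled game, taken up to equality in law, correspond bijectively to the solutions of
\begin{equation}\label{bvp}
\dot\zeta_t=\widetilde\X(t,\zeta_t),\qquad \xi_0=\E[x_0],\qquad \eta_T=g(\xi_T).
\end{equation}
\end{lemma}

\begin{remark}
With continuous coefficients, the games of \cite{BLY} are mean-coupled games with linear $b,f,g$. Their cross term between state and control is removed by completing the square in $v$. Their convexity assumption gives $Q_t>0$ and the rank condition on $B_t$, and our $P_t+R_t$ is the matrix they invert to compute the mean control.
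\end{remark}

\section{Existence of a Solution for Problem \ref{prob}}\label{sec:exist}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{thm:main}
Fix $T$, the initial law and a principal part. The following are equivalent:
\begin{enumerate}
\item every game satisfying (A1)--(A4) with this principal part has an equilibrium;
\item the principal part is non-resonant and $\ind\ne0$.
\end{enumerate}
If statement 2 fails, a game without equilibrium can be chosen with convex costs that are linear-quadratic in $(x,v)$, and with a bounded, uniformly elliptic volatility.
\end{theorem}

\begin{remark}
Equilibrium controls may use private randomization, as is natural for non-convex costs. If $F_2=G_2=0$, they are adapted to $(x_0,W)$: otherwise conditioning on this filtration would strictly lower the cost. The rank condition on $B_t$ is not used for existence.
\end{remark}

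\subsection{Proof of Sufficiency}

Assume statement 2, and choose $c>0$ with $|\Psi(z)|\ge c|z|$. We use two lemmas from Appendix \ref{app:lemmas}. Lemma \ref{lem:response} shows that in an environment of size $r$, every optimal state is within $o(r)$ of a deterministic path $y$. Lemma \ref{lem:fixed} combines a Kakutani fixed point with a finite-dimensional equation of nonzero degree.

\medskip\noindent\emph{Step 1: the unknowns.}
Choose $C_1$ such that, for every $\rho>0$, each solution of $|\dot\zeta-\X(t,\zeta)|\le\rho$ with $|\zeta_0|\le2\rho$ has supremum norm and Lipschitz constant at most $C_1\rho$. We shall take $\delta\in(0,1)$ small and then $\rho$ large. Let $\K$ be the set of pairs $k=(\lambda,\hat\zeta)$ such that:
\begin{itemize}
\item $\hat\zeta=(\hat\xi,\hat\eta):[0,T]\to\R^{2n}$ has supremum norm and Lipschitz constant at most $C_1\rho$;
\item $\lambda$ is a flow of laws with $\int|x|^q\lambda_t(dx)\le(\delta\rho)^q$ and $W_2(\lambda_t,\lambda_s)\le\delta\rho|t-s|^{1/2}$.
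\end{itemize}
This set is convex because $W_2^2$ is jointly convex. It is compact by the Arzel\`a--Ascoli theorem, since $q>2$. Under the moment bound, $W_2$ and the Kantorovich--Rubinstein norm give the same topology. Hence $\K$ is a compact convex subset of a normed space.

To $k\in\K$ associate an environment as follows. Let $\mu_t$ be the translate of $\lambda_t$ with mean $\hat\xi_t$, and let $\upsilon_t=\Upsilon_t(\hat\zeta_t)$. Let $y$ be the corresponding path of Lemma \ref{lem:response}, and let $\nu_t$ be $\lambda_t$ translated by $y_t$. Omitting the arguments $(t,\mu_t,\upsilon_t)$ from the costs, define
\begin{align*}
d_t&=\int\nabla F\,d\nu_t-\nabla F_1(\bar\nu_t),& d^f&=\int\nabla G\,d\nu_T-\nabla G_1(\bar\nu_T),\\
e^1_t&=b(t,\mu_t,\upsilon_t)-b^\infty(t,\hat\xi_t,\upsilon_t),& e^2_t&=d_t+\nabla F_1(\hat\xi_t)-f^\infty(t,\hat\xi_t,\upsilon_t),\\
e^3&=d^f+\nabla G_1(\hat\xi_T)-g^\infty(\hat\xi_T).
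\end{align*}
These quantities are continuous in $k$, uniformly in $t$. We have $s(\mu_t)=s(\nu_t)\le\delta\rho$, while $\|\mu_t\|$, $\|\nu_t\|$ and $|\upsilon_t|$ are $O(\rho)$. By (A2)--(A4), uniformly on $\K$,
\begin{equation}\label{errors}
\|e^1\|_\infty+\|e^2\|_\infty+|e^3|\le C\delta\rho+o(\rho),
\end{equation}
where $C$ is independent of $\delta$ and $\rho$.

\medskip\noindent\emph{Step 2: the fixed point.}
For $|z|\le\rho$ and $k\in\K$, solve the initial value problem
\[
\dot\zeta_t=\X(t,\zeta_t)+(e^1_t,-e^2_t),\qquad \zeta_0=(\E[x_0],z),
\]
and put $H(z,k)=\Theta(\zeta_T)-e^3$. Let $\mathcal T(z,k)$ be the set of pairs $(\lambda',\zeta)$ in which $\lambda'$ is the flow of laws of $x-y$ for some optimal state $x$ in the environment of $k$.

For small $\delta$ and large $\rho$, estimate \eqref{errors}, the choice of $C_1$ and Lemma \ref{lem:response} give $\mathcal T(z,k)\subset\K$. The same lemma shows that $\mathcal T$ has a closed graph and nonempty convex values. By Gr\"onwall's inequality, after decreasing $\delta$ and increasing $\rho$,
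\[
|H(z,k)-\Psi(z)|\le C\delta\rho+o(\rho)<c\rho\le|\Psi(z)|\qquad\text{for }|z|=\rho .
\]
Lemma \ref{lem:fixed} now gives $(z,k)$ with $k\in\mathcal T(z,k)$ and $H(z,k)=0$.

\medskip\noindent\emph{Step 3: consistency.}
At this point $\zeta=\hat\zeta$, and $\nu_t$ is the law of $x_t$ for an optimal control $v$. The definitions in Step 1 give
\begin{gather*}
\dot\xi=A\xi+B\upsilon+b,\qquad P\upsilon+S\xi+R\upsilon+B^\top\eta=0,\\
-\dot\eta=A^\top\eta+\nabla F_1(\xi)+d,\qquad \eta_T=\nabla G_1(\xi_T)+d^f .
\end{gather*}
Take expectations in \eqref{state} and \eqref{smp}, and subtract. The differences $\Delta\xi=\E[x]-\xi$, $\Delta\upsilon=\E[v]-\upsilon$ and $\Delta\eta=\E[p]-\eta$ satisfy
\begin{gather*}
\Delta\dot\xi=A\Delta\xi+B\Delta\upsilon,\qquad \Delta\xi_0=0,\qquad P\Delta\upsilon+B^\top\Delta\eta=0,\\
-\Delta\dot\eta=A^\top\Delta\eta+\nabla F_1(\E[x])-\nabla F_1(\xi),\qquad \Delta\eta_T=\nabla G_1(\E[x_T])-\nabla G_1(\xi_T).
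\end{gather*}
Convexity of $F_1$ and $G_1$ yields
\begin{equation}\label{pairing}
0\le\Delta\xi_T^\top\Delta\eta_T\le-\int_0^T\Delta\upsilon_t^\top P_t\Delta\upsilon_t\,dt .
\end{equation}
Thus $\E[v]=\upsilon$ and $\E[x]=\xi$. The measures $\mu_t$ and $\nu_t$ are translates with the same mean, so they coincide. We have found an equilibrium.\qed

\subsection{Proof of Necessity}

Suppose that statement 2 fails. Translating the state by $\E[x_0]$ and the control by $\Upsilon_t(\E[x_0],0)$ preserves the form of \eqref{state}--\eqref{cost}, the assumptions and the principal part. We may therefore assume $\E[x_0]=0$.

\medskip\noindent\emph{Step 1: there is a continuous $h:\R^n\to\R^n$, vanishing at infinity, such that $\Psi-h$ has no zero.}
Let $\Omega=\{u\in\Sp^{n-1}:\Psi(u)\ne0\}$. Either $\Omega$ is a proper open subset of the sphere, or it is the whole sphere and $\ind=0$. In both cases $\Psi/|\Psi|:\Omega\to\Sp^{n-1}$ is null-homotopic. This follows from (T1) if $n\ge2$. If $n=1$, the map is constant.

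On the closed set $Z=\{z:(1+|z|)|\Psi(z)|\ge1\}$, the map $\Psi/|\Psi|$ factors through $\Omega$ by homogeneity, so it is null-homotopic. By (T2) it extends to a continuous map $u:\R^n\to\Sp^{n-1}$. Put
\[
h(z)=\Psi(z)-\max\{|\Psi(z)|,(1+|z|)^{-1}\}\,u(z).
\]
Then $h=0$ on $Z$ and $|h(z)|\le2/(1+|z|)$ elsewhere, and $\Psi-h$ never vanishes.

\medskip\noindent\emph{Step 2: the game.}
We would like to add $h(\eta_0)$ to the terminal marginal cost, but that cost may depend only on $\mu_T$. We therefore store $\eta_0$ in the covariance.

Start from \eqref{mc} with $(b,f,g)=(b^\infty,f^\infty,g^\infty)$ and any $Q_t,Q^f\ge0$. Let $\Xi$ solve the symmetric Riccati equation
\[
\dot\Xi+\Xi A+A^\top\Xi-\Xi BP^{-1}B^\top\Xi+Q=0,\qquad \Xi_T=Q^f,
\]
and let $U(t,s)$ be the fundamental solution associated with $A-BP^{-1}B^\top\Xi$. The map $\theta(z)=z/(1+|z|)$ is a homeomorphism onto the open unit ball. Let $z(t,\xi,\upsilon)$ be the second component of $\Phi_t^{-1}(\Lambda_t(\xi,\upsilon))$, and define
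\[
\sigma(t,\mu,\upsilon)=T^{-1/2}\,U(t,T)\operatorname{diag}\Big(\sqrt{2+\theta_i(z(t,\bar\mu,\upsilon))}\Big)_{1\le i\le n}.
\]
This volatility is continuous, bounded and uniformly elliptic. Let $\gamma(\mu)\in\R^n$ be the diagonal of
\[
\operatorname{Cov}(\mu)-U(T,0)\operatorname{Cov}(x_0)U(T,0)^\top-2I .
\]
Extend $h\circ\theta^{-1}$ by zero to a bounded continuous function $\tilde h$ on $\R^n$, and add $x^\top\tilde h(\gamma(\mu))$ to $G_1$. The resulting game satisfies (A1)--(A4) with the given principal part.

\medskip\noindent\emph{Step 3: there is no equilibrium.}
In an equilibrium, Lemma \ref{lem:smp} gives $(\xi_t,\eta_t)=\Phi_t(0,\eta_0)$. By \eqref{Lambda}, $z(t,\xi_t,\upsilon_t)=\eta_0$ for almost every $t$. The agent solves a classical linear-quadratic problem, so the centred state satisfies
\[
d(x-\xi)=(A-BP^{-1}B^\top\Xi)(x-\xi)\,dt+\sigma\,dW .
\]
Computing its covariance gives $\gamma(\mu_T)=\theta(\eta_0)$. The terminal condition becomes $\eta_T=g^\infty(\xi_T)+h(\eta_0)$, that is, $\Psi(\eta_0)=h(\eta_0)$. This contradicts Step 1.\qed

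\subsection{Computing the Index}

\begin{corollary}\label{cor}
Every game satisfying (A1)--(A4) has an equilibrium in each of the following cases.
\begin{enumerate}
\item The principal part is linear and $\det\Psi\ne0$. If its coefficients are constant, this holds for all $T$ outside a closed discrete subset of $[0,\infty)$.
\item The principal part is non-resonant, and $b^\infty,f^\infty,g^\infty$ are odd in $(\xi,\upsilon)$.
\item There is $c>0$ such that, for all $t,\xi,\eta$ and with $\upsilon=\Upsilon_t(\xi,\eta)$,
\[
\eta^\top\big(B_t\upsilon+b^\infty(t,\xi,\upsilon)\big)-\xi^\top f^\infty(t,\xi,\upsilon)\le-c|\eta|^2,\qquad \xi^\top g^\infty(\xi)\ge0 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The determinant in case 1 is, up to sign, the one in the counterexample of \cite{BLY}. The global condition in Section 3.3 of that paper implies case 3. For existence, it is therefore enough to impose that condition on the principal part.
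\end{remark}

\begin{proof}
In case 1, $\ind=\operatorname{sign}\det\Psi$. For constant coefficients the determinant is analytic in $T$ and equals $1$ at $T=0$. In case 2 the map $\Psi$ is odd, so its degree is odd by Borsuk's theorem.

In case 3, deform $\X$ linearly to $(-\eta,0)$ and $g^\infty$ to $0$. Throughout the deformation, $\frac d{dt}\xi^\top\eta\le-\min(c,1)|\eta|^2$. A zero of the shooting map has $\xi_0=0$ and $\xi_T^\top\eta_T\ge0$, hence $\eta\equiv0$. The deformation is therefore non-resonant. It ends at $\Psi(z)=z$, so $\ind=1$.
\end{proof}

\noindent{\bf A counterexample:}
For nonlinear principal parts the bad horizons need not be isolated. Take $n=m=1$, $dx_t=v_tdt+dW_t$, no terminal cost, and the running cost $\frac12v^2+\frac12(x-2|\bar\mu|)^2$. System \eqref{bvp} becomes
\[
\ddot\xi=\xi-2|\xi|,\qquad \xi_0=\E[x_0],\qquad \dot\xi_T=0 .
\]
Here $\Psi(1)=\cosh(\sqrt3T)$. Also, $\Psi(-1)=-\cos T$ for $T\le\pi$ and $\Psi(-1)=\cosh(\sqrt3(T-\pi))$ for $T\ge\pi$. The index is $1$ for $T<\pi/2$ and $0$ for every $T>\pi/2$.

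Suppose $\E[x_0]>0$. Any solution is concave with $\dot\xi_T=0$, so it is nondecreasing and positive. Hence $\xi_t=\xi_T\cos(T-t)$, which forces $T<\pi/2$. The game has no equilibrium on any horizon $T\ge\pi/2$.

\section{Equilibria of Mean-Coupled Games}\label{sec:means}

\subsection{Equilibria as Intersections}

The proof of necessity used the covariance. We now allow only mean-coupled games. Throughout this section the principal part is non-resonant and the matrices in (A1) are smooth in $t$. A mean-coupled game is \emph{smooth} if $\widetilde\X$ and $g$ are $C^\infty$.

Since $|\widetilde\X-\X|\le\varepsilon|\zeta|+C'_\varepsilon$ for every $\varepsilon>0$, Gr\"onwall's inequality gives
\begin{equation}\label{asym}
|\zeta_T-\Phi_T(\zeta_0)|=o(|\zeta_0|),\qquad |\zeta_0-\Phi_T^{-1}(\zeta_T)|=o(|\zeta_T|)
\end{equation}
for large solutions of $\dot\zeta=\widetilde\X(t,\zeta)$. By non-resonance, the solutions of \eqref{bvp} are bounded. The bound depends only on the principal part, $\E[x_0]$ and the constants in (A4).

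For a smooth game, the flow $\widetilde\Phi_t$ of $\widetilde\X$ consists of diffeomorphisms. By Lemma \ref{lem:bvp}, the equilibria are the intersection points of the properly embedded submanifolds
\[
M_0=\widetilde\Phi_T(\{\E[x_0]\}\times\R^n),\qquad M_1=\{(\xi,g(\xi)):\xi\in\R^n\}.
\]
Call an equilibrium \emph{non-degenerate} if the intersection is transverse. By \eqref{asym}, the shooting map of \eqref{bvp} is $\Psi(z)+o(|z|)$. If all equilibria are non-degenerate, their intersection signs therefore sum to $\pm\ind$, and there are at least $|\ind|$ of them.

\begin{lemma}\label{lem:realize}
Consider a smooth mean-coupled game, and let $(h_t)_{0\le t\le T}$ be a compactly supported smooth isotopy of $\R^{2n}$ with $h_0=\mathrm{id}$. Adding suitable smooth compactly supported functions to $b$ and $f$ replaces $M_0$ by $h_T(M_0)$ and leaves $M_1$ unchanged.
\end{lemma}

\begin{proof}
The generator of $h_t\circ\widetilde\Phi_t$ is $\widetilde\X+\mathcal Z$, where $\mathcal Z=(\mathcal Z_1,\mathcal Z_2)$ is smooth and compactly supported. Choose a smooth cutoff $\chi(\xi,\upsilon)$ equal to one at $(\xi,\Upsilon_t(\zeta))$ whenever $(t,\zeta)\in\operatorname{supp}\mathcal Z$. Add $\chi\,\mathcal Z_1(t,\Lambda_t)$ to $b$ and $-\chi\,\mathcal Z_2(t,\Lambda_t)$ to $f$. By \eqref{Lambda}, this adds exactly $\mathcal Z$ to the vector field.
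\end{proof}

\subsection{In Dimensions Other Than Two}

\begin{theorem}\label{thm:whitney}
Let $n\ne2$. Given a smooth mean-coupled game with a non-resonant principal part, one can add smooth compactly supported functions to $b$ and $f$ so that the new game has exactly $|\ind|$ equilibria, all non-degenerate. In particular, all mean-coupled games with this principal part are solvable if and only if $\ind\ne0$.
\end{theorem}

\begin{proof}
The set $M_0\cap M_1$ is compact, so a small compactly supported isotopy of $M_0$ makes it transverse and finite.

If $n\ge3$, (T3) removes any two intersections of opposite signs. Repeating this leaves exactly $|\ind|$ points.

If $n=1$, straighten $M_1$ to the horizontal axis. Suppose there are at least two intersections. Among the arcs of $M_0$ between consecutive intersections, choose one whose endpoints are closest on the axis. This arc and its chord bound a disc. Any other branch of $M_0$ entering the disc must also leave through the chord, because $M_0$ is properly embedded. That would give a shorter chord. Hence there is no such branch, and pushing the arc across the disc removes two intersections. Eventually at most one point remains, and the signed count shows that the number left is $|\ind|$.

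Lemma \ref{lem:realize} realizes the resulting isotopy. For the last assertion, smooth games with the given principal part exist by uniform approximation of $b^\infty,f^\infty,g^\infty$. Apply the first assertion if $\ind=0$, and Theorem \ref{thm:main} otherwise.
\end{proof}

\subsection{In Dimension Two}

Let $n=2$. Call the principal part \emph{smooth} if $\X$ and $g^\infty$ are $C^\infty$ away from $\zeta=0$ and $\xi=0$, respectively. Define
\[
\Gamma_0(\zeta)=\text{the first component of }\Phi_T^{-1}(\zeta),\qquad \Gamma_1=\Theta,\qquad L_i=\Gamma_i^{-1}(0)\cap\Sp^3 .
\]
The sets $\Gamma_i^{-1}(0)$ are cones, and non-resonance says that $L_0$ and $L_1$ are disjoint. Each is a smooth unknotted circle, as one sees by deforming $\Phi_T$ to $\Phi_0$ and $g^\infty$ to $0$. We call $L=L_0\cup L_1$ the \emph{link at infinity}.

Each $\Gamma_i$ is a homeomorphism of $\R^4$ followed by a projection onto $\R^2$. Hence $\Gamma_i:\Sp^3\setminus L_i\to\R^2\setminus\{0\}$ is a homotopy equivalence. In particular, $\ind$ is the linking number of $L$, up to sign. The Milnor invariants, recalled in (T5), are its higher-order analogues.

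\begin{theorem}\label{thm:link}
Let $n=2$.
\begin{enumerate}
\item Suppose that a smooth non-resonant principal part has a link at infinity with some nonzero Milnor invariant. Then every mean-coupled game with this principal part has an equilibrium, for every admissible initial law.
\item Fix $T$ and smooth matrices satisfying (A1). Every smooth link with two unknotted components is, up to isotopy, the link at infinity of a smooth non-resonant principal part.
\end{enumerate}
In particular, there is a principal part of index zero all of whose mean-coupled games have an equilibrium.
\end{theorem}

\begin{remark}
Thus both assertions of Theorem \ref{thm:whitney} fail in the plane. For the principal part just described, no sublinear change of the mean interaction removes all equilibria. A change involving the covariance does remove them, by Theorem \ref{thm:main}.
\end{remark}

\begin{proof}
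\emph{Statement 1.} Suppose that \eqref{bvp} has no solution. Approximate $\widetilde\X$ and $g$ uniformly by smooth functions. If all the approximate problems had solutions, the bound following \eqref{asym} and the Arzel\`a--Ascoli theorem would give a solution of \eqref{bvp}. We may therefore assume that $\widetilde\X$ and $g$ are smooth and that $M_0\cap M_1=\emptyset$.

Write $M_i=\widetilde\Gamma_i^{-1}(0)$, where
\[
\widetilde\Gamma_0(\zeta)=\big(\text{first component of }\widetilde\Phi_T^{-1}(\zeta)\big)-\E[x_0],\qquad \widetilde\Gamma_1(\xi,\eta)=\eta-g(\xi).
\]
Each $\widetilde\Gamma_i:\R^4\setminus M_i\to\R^2\setminus\{0\}$ is a homotopy equivalence. The two open sets $\R^4\setminus M_i$ cover $\R^4$, since $M_0$ and $M_1$ are disjoint. Let $Y$ be their intersection. By the Mayer--Vietoris sequence, $Y$ is connected and
\begin{equation}\label{MV}
H_2(Y)=0,\qquad (\widetilde\Gamma_0,\widetilde\Gamma_1)_*:H_1(Y)\xrightarrow{\ \cong\ }\mathbb Z^2 .
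\end{equation}

Let $E\subset\Sp^3$ be the compact complement of an open tubular neighbourhood of $L$. By \eqref{asym} and (A4), $\rho^{-1}\widetilde\Gamma_i(\rho u)\to\Gamma_i(u)$ uniformly on $E$ as $\rho\to\infty$. The limits do not vanish on $E$. For large $\rho$, the map $\iota(u)=\rho u$ therefore sends $E$ into $Y$, and $\widetilde\Gamma_i\circ\iota$ is homotopic to $\Gamma_i$ in $\R^2\setminus\{0\}$. The map $(\Gamma_0,\Gamma_1)_*:H_1(E)\to\mathbb Z^2$ records linking with the two components and is an isomorphism. By \eqref{MV}, so is $\iota_*:H_1(E)\to H_1(Y)$.

Let $\mathsf F$ be the free group on two generators, and send these to meridians of $L$. The composite
\[
\mathsf F\longrightarrow\pi_1(E)\xrightarrow{\ \iota_*\ }\pi_1(Y)
\]
is an isomorphism on $H_1$. Also $H_2(\pi_1(Y))=0$, because this group is a quotient of $H_2(Y)$. By (T4), the composite is an isomorphism on every lower central quotient. The first arrow is thus injective on these quotients. It is also surjective on them, since elements generating the abelianization of a nilpotent group generate the group. By (T5), all Milnor invariants of $L$ vanish, a contradiction.

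\emph{Statement 2.} Move the link so that its second component is $\{\eta=0\}\cap\Sp^3$, and take $g^\infty=0$. Since the first component is unknotted, there is a smooth isotopy $(k_t)_{0\le t\le T}$ of $\Sp^3$, starting at the identity, which carries $\{\xi=0\}\cap\Sp^3$ onto it. Set $\Phi_t(\zeta)=|\zeta|k_t(\zeta/|\zeta|)$. Its generator $\mathcal Z=(\mathcal Z_1,\mathcal Z_2)$ is homogeneous and smooth away from zero, hence Lipschitz. With $(\xi,\eta)=\Lambda_t(\xi,\upsilon)$, put
\[
b^\infty(t,\xi,\upsilon)=\mathcal Z_1(t,\xi,\eta)-A_t\xi-B_t\upsilon,\qquad f^\infty(t,\xi,\upsilon)=-\mathcal Z_2(t,\xi,\eta)-A_t^\top\eta .
\]
Then $\X=\mathcal Z$, and the link at infinity is the given one.

For the last assertion take the Whitehead link and use (T5).
\end{proof}

We do not claim that a nonzero Milnor invariant is necessary in statement 1. There is, however, an exact criterion for compactly supported changes. A smooth properly embedded disc in the four-ball is \emph{trivial} if it is isotopic, relative to its boundary, to a disc in $\Sp^3$ with its interior pushed into the ball.

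\begin{theorem}\label{thm:slice}
Let $n=2$ and $\E[x_0]=0$, and fix a smooth non-resonant principal part. The following are equivalent:
\begin{enumerate}
\item some smooth mean-coupled game, with $\widetilde\X=\X$ and $g=g^\infty$ outside compact sets, has no equilibrium;
\item $L_0$ and $L_1$ bound disjoint smooth discs in the four-ball, each of which is trivial when considered alone.
\end{enumerate}
In particular, all these games are solvable if $L$ is not smoothly slice.
\end{theorem}

\begin{proof}
Consider any smooth game agreeing with the principal part outside compact sets. Such games exist: cut off $\X$ and $g^\infty$ near the origin and use \eqref{Lambda}. Outside a fixed ball, the surfaces $\widetilde\Phi_t(\{0\}\times\R^2)$, $0\le t\le T$, coincide with cones. So do the graphs of $sg$, $0\le s\le1$. Let $\mathbb B$ be a larger closed ball centred at zero. The two families give isotopies of properly embedded discs from flat discs to $D_i=M_i\cap\mathbb B$. By isotopy extension, $D_0$ and $D_1$ are trivial. Their boundary is a dilation of $L$. If the game has no equilibrium they are disjoint, which proves statement 2.

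Conversely, let $D_0',D_1'\subset\mathbb B$ be disjoint trivial discs with these boundaries, made radial near $\partial\mathbb B$. By (T6), after moving both by one ambient isotopy we may assume $D_1'=D_1$. Again by (T6), an isotopy supported in the interior of $\mathbb B$ carries $D_0$ to $D_0'$. It makes $M_0$ disjoint from $M_1$, since they are already disjoint outside $\mathbb B$. Lemma \ref{lem:realize} gives statement 1.
\end{proof}

\begin{appendices}

\section{Topological Results}

We use the basic properties of the Brouwer degree and the following results. Homology has integer coefficients. For a group $\pi$, write $\pi^{(1)}=\pi$ and $\pi^{(j+1)}=[\pi,\pi^{(j)}]$.
\begin{enumerate}
\item[(T1)] (Hopf; see \cite{Spanier}.) For $j\ge1$, maps from a $j$-dimensional complex to $\Sp^j$ are classified up to homotopy by the $j$-th integral cohomology of the complex. Hence a self-map of $\Sp^j$ of degree zero is null-homotopic, and so is every map from a proper open subset of $\Sp^j$ to $\Sp^j$.
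\item[(T2)] (Borsuk; see \cite{GD}.) A null-homotopic map from a closed subset of $\R^n$ to a sphere extends continuously to $\R^n$.
\item[(T3)] (Whitney; see Theorem 6.6 of \cite{Mil65} and its proof.) Let $n\ge3$. Suppose two connected, oriented, properly embedded smooth $n$-manifolds in $\R^{2n}$ meet transversely in finitely many points. Two intersections of opposite signs can be removed by a compactly supported ambient isotopy of the first manifold. The isotopy creates no final intersections and is stationary near the remaining ones.
\item[(T4)] (Stallings \cite{Stallings}.) A group homomorphism $\pi\to\pi'$ that is bijective on $H_1$ and surjective on $H_2$ induces isomorphisms $\pi/\pi^{(j)}\to\pi'/\pi'^{(j)}$ for all finite $j$.
\item[(T5)] (Milnor \cite{Mil57}.) Let $\pi$ be the group of a link in $\Sp^3$, and let $\mathsf F\to\pi$ send free generators to meridians, one for each component. All Milnor invariants vanish if and only if $\mathsf F/\mathsf F^{(j)}\to\pi/\pi^{(j)}$ is an isomorphism for every $j$. The Whitehead link has two unknotted components and linking number zero, and its Milnor invariant with indices $1122$ is $\pm1$.
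\item[(T6)] (See \cite{Liv}.) Two trivial discs in the four-ball with the same boundary are smoothly isotopic relative to the boundary. If both are radial near the boundary, the isotopy can be realized by an ambient isotopy supported in the open ball.
\end{enumerate}

\section{Proofs of Statements in Section \ref{sec:form}}\label{app:form}

\subsection{Proof of Lemma \ref{lem:smp}}
The gradients of the costs are continuous with linear growth, so $J$ is G\^ateaux differentiable on the square-integrable controls of a given probability space. A variation $w$ changes the state by $\tilde x$, where $\dot{\tilde x}=A\tilde x+Bw$ and $\tilde x_0=0$. Integration by parts in $\tilde x^\top p$ gives
\[
DJ(v)w=\E\int_0^Tw_t^\top\big(P_tv_t+S_t\bar\mu_t+R_t\upsilon_t+B_t^\top p_t\big)dt .
\]
At a minimum this vanishes for all $w$.\qed

\subsection{Proof of Lemma \ref{lem:bvp}}
Taking expectations in \eqref{state} and \eqref{smp} sends an equilibrium to a solution of \eqref{bvp}. Conversely, take a solution and put $\upsilon_t=\Upsilon_t(\zeta_t)$. The linear-quadratic problem with the means frozen at $(\xi,\upsilon)$ has a unique optimal control. Comparison of its means with $(\xi,\upsilon,\eta)$ gives \eqref{pairing}, because $Q_t,Q^f\ge0$. Hence $\E[x]=\xi$ and $\E[v]=\upsilon$, and then $\E[p]=\eta$. The two constructions are inverse to each other.\qed

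\section{Some Useful Lemmas}\label{app:lemmas}

\subsection{Concentration of Best Responses}

Consider a continuous environment with $\sup_t(\|\mu_t\|+|\upsilon_t|)\le r$. Let $y$ be the optimal state for the deterministic problem obtained by replacing $(x_0,\sigma,F,G)$ with $(\E[x_0],0,F_1,G_1)$. That problem is strongly convex in the control.

\begin{lemma}\label{lem:response}
\begin{enumerate}
\item The path $y$ depends continuously on the environment in the uniform topology, and $\|y\|_\infty\le C(1+r)$.
\item There is a nondecreasing function $\omega(r)=o(r)$ such that, for every optimal state $x$, the difference $X=x-y$ satisfies
\[
\sup_t\|X_t\|_{L^q}\le\omega(r),\qquad \|X_t-X_s\|_{L^2}\le\omega(r)|t-s|^{1/2}.
\]
\item The flows of laws of optimal states form a nonempty convex set. This set has a closed graph as a function of the environment.
\end{enumerate}
\end{lemma}

\begin{proof}
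\emph{Statement 1.} By (A2) and (A4), the drift term $b$ and the gradients of $F_1,G_1$ at $x=0$ are bounded by $C(1+r)$. Strong convexity gives the same bound for the optimal control $v^0$ in $L^2$, and hence for $y$. At a fixed control, the derivative of the cost is continuous in the environment. Strong convexity then gives continuity of the minimizer.

\emph{Statement 2.} Let $p^0$ be the deterministic adjoint, and put $u=v-v^0$ and $\Delta p=p-p^0$. Then $Pu+B^\top\Delta p=0$. The process $\Delta p$ solves the adjoint equation with running and terminal sources
\[
\gamma=\nabla F(x)-\nabla F_1(y),\qquad \gamma^f=\nabla G(x_T)-\nabla G_1(y_T).
\]
Fix $\varepsilon\le1$ and put $a=C(1+\varepsilon r+C_\varepsilon)$. By (A3), $|\sigma|\le a$, and the gradients of $F_2,G_2$ along $x$ are at most $\varepsilon|X|+a$. The constants below do not depend on $\varepsilon$ or $r$.

Fix $t$ and write $\E_t$ for conditional expectation given $\mathcal F_t$. On $[t,T]$ split $X=X^0+X^1$, where
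\[
dX^0=AX^0ds+\sigma\,dW,\quad X^0_t=X_t,\qquad \dot X^1=AX^1+Bu,\quad X^1_t=0 .
\]
Put $\alpha=|X_t|+a$ and $\beta=(\E_t\int_t^T|u|^2ds)^{1/2}$. Then $\E_t\sup|X^0|^2\le C\alpha^2$ and $\E_t\sup|X^1|^2\le C\beta^2$. Integration by parts gives
\[
\E_t\int_t^Tu^\top Pu\,ds=-\E_t\Big[(X_T^1)^\top\gamma^f+\int_t^T(X^1)^\top\gamma\,ds\Big].
\]
Since $F_1$ is convex with a Lipschitz gradient,
\[
-(X^1)^\top\gamma\le K|X^0||X|+|X^1|(\varepsilon|X|+a),
\]
and likewise at time $T$. Consequently $\beta^2\le C(\alpha^2+\alpha\beta+\varepsilon\beta^2)$. For all sufficiently small $\varepsilon$, this gives $\beta\le C\alpha$. The adjoint equation now yields
\[
|u_t|\le C|\Delta p_t|\le C\,\E_t\Big[\sup_{s\ge t}|X_s|+a\Big]\le C(|X_t|+a)
\]
for almost every $t$, almost surely. Insert this into $dX=(AX+Bu)dt+\sigma dW$, with $X_0=x_0-\E[x_0]$. The Gr\"onwall and Burkholder--Davis--Gundy inequalities give both estimates with $Ca$ in place of $\omega(r)$. The infimum of $Ca$ over small $\varepsilon$ is nondecreasing in $r$ and is $o(r)$.

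\emph{Statement 3.} The convex costs are bounded below by affine functions, and $F_2,G_2$ are $o(|x|^2)$. Both bounds are uniform over bounded environments. Therefore
\[
J(v)\ge c\,\E\int_0^T|v|^2dt-C_r .
\]
Take uniformly convergent environments and admissible controls with bounded costs. With $V_t=\int_0^tv_sds$, the laws of $(x_0,W,V,x)$ are tight, and $\E\sup_t|x_t|^2$ is bounded. In any limit law, $V$ has a square-integrable derivative and $W$ is a Brownian motion for the joint filtration. The state equation holds for the limiting environment, because it is linear with deterministic coefficients.

The cost is lower semicontinuous along this sequence. For the control term this follows from convexity and weak lower semicontinuity. For the state terms it follows from continuity and Fatou's lemma, since their negative parts are $o(\sup_t|x_t|^2)$ and hence uniformly integrable.

Applying this to a minimizing sequence proves existence. For a fixed admissible control, the cost is continuous in the environment. Thus limits of optimal laws are optimal, which gives the closed graph. Finally, choosing between two optimal controls by an $\mathcal F_0$-measurable coin gives an optimal control, which proves convexity.
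\end{proof}

\subsection{A Fixed Point Lemma}

\begin{lemma}\label{lem:fixed}
Let $D\subset\R^n$ be a closed ball, and let $\Psi:D\to\R^n$ be continuous, nonvanishing on $\partial D$ and of nonzero degree. Let $\K$ be a nonempty compact convex subset of a normed space. Suppose that $\mathcal T:D\times\K\rightrightarrows\K$ has a closed graph and nonempty convex values, and that $H:D\times\K\to\R^n$ is continuous with
\[
|H(z,k)-\Psi(z)|<|\Psi(z)|\qquad\text{on }\partial D\times\K .
\]
Then some $(z,k)$ satisfies $k\in\mathcal T(z,k)$ and $H(z,k)=0$.
\end{lemma}

\begin{proof}
By Cellina's approximate selection theorem \cite{AC}, every neighbourhood of the graph of $\mathcal T$ contains the graph of a continuous map into $\K$. Composing with a Schauder projection gives, for each $\varepsilon>0$, a continuous $\tau:D\times\K\to\K_\varepsilon$ whose graph lies within $\varepsilon$ of that of $\mathcal T$. Here $\K_\varepsilon\subset\K$ is the convex hull of finitely many points.

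Identify its affine hull with $\R^j$, with $0\in\K_\varepsilon$. Let $\Pi:\R^j\to\K_\varepsilon$ be a retraction, and let $D'$ be a ball containing $\K_\varepsilon$ in its interior. The homotopy
\[
(z,w)\longmapsto\big((1-s)\Psi(z)+sH(z,\Pi w),\ w-s\tau(z,\Pi w)\big),\qquad 0\le s\le1,
\]
has no zero on the boundary of $D\times D'$. At $s=0$ its degree is that of $\Psi$. It therefore has a zero at $s=1$, where $w=\tau(z,w)\in\K_\varepsilon$ and $H(z,w)=0$. Let $\varepsilon\to0$ and use compactness and the closed graph.
\end{proof}

\end{appendices}
\end{document}
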